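# Straggler Replication on Arbitrary Task Graphs: Constant-Factor Latency at Nearly Equal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicating slow tasks shortens a parallel job but uses extra machine time. When tasks depend on one another, the best replication decision can depend on the whole history of the job. We show that very little of this history is needed. Our model allows any precedence graph, priced machine types in unlimited supply, and any known execution time distribution for each task and type, with independent execution times across replicas. In a *watch-list policy*, a task is replicated more aggressively only if one of a few designated ancestors was unusually slow. For every adaptive policy and every fixed $\varepsilon>0$, some watch-list policy spends at most $1+\varepsilon$ times as much on each task and completes every set of tasks within a constant factor of the same time, both in expectation. The constant depends only on $\varepsilon$. For finitely supported distributions, a randomized polynomial-time algorithm attains such a guarantee for the total cost and the job latency. It yields a constant-factor approximation of the optimal expected latency on any number of identical machines. In contrast, treating tasks separately, or one stage at a time, can lose a factor $\Omega(\log^* n)$ on $n$ tasks.

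## 1 Introduction

A job that is spread over many machines is often held up by a few slow tasks, called stragglers. Systems such as MapReduce [1] respond by launching extra replicas and using whichever finishes first. Wang, Joshi and Wornell [2] formulated the resulting trade-off between expected latency and expected machine time. They analyzed single-fork policies for many identical tasks without dependencies, and listed dependent tasks and heterogeneous servers as future directions.

The question behind that analysis is how to replicate optimally, and dependencies change its nature. A straggler makes its descendants urgent, so money should move toward them. But urgency also depends on delays elsewhere in the graph, and the critical path is random and reacts to the scheduler's decisions. An optimal policy solves a control problem with exponentially many states.

In this work we solve this problem up to a constant factor in latency and a factor $1+\varepsilon$ in cost, for all graphs and all known distributions of independent execution times.

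### 1.1 Related prior work

Delayed replication, relaunch and coding for parallel tasks are analyzed in [2, 3], and speculative execution in queueing networks in [4]. It is shown in [5] that optimizing each task separately can be strictly suboptimal. For one task on one machine, the optimal restart rule is due to Luby, Sinclair and Zuckerman [6].

The closest approximation results concern *scheduling under uncertainty*, introduced by Malewicz [7]. There, unit-length tasks fail with machine-dependent probabilities and may be replicated. Lin and Rajaraman [8] and Crutchfield et al. [9] obtain polylogarithmic ratios when the precedence graph is a forest. They allow all machines to be different, which is more general than our result for finite clusters. For general graphs of $n$ unit tasks and depth $d$, Bender and Phillips [10] show that level-by-level replication on $P$ asynchronous processors of unit average speed takes time $O(n/P+d\log^*P)$. This is within a factor $O(\log^*P)$ of the work and depth bounds. To our knowledge, no constant ratio was known for replication on general graphs, even for unit tasks with random failures on identical machines.

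With deterministic execution times, our model becomes a version of the discrete time-cost trade-off problem. Our rounding step follows Skutella's bicriteria algorithm for that problem [11]. One step of our analysis uses the fact that a bounded sequence is predictable at most time scales, in the spirit of Drucker [12] and Qiao and Valiant [13].

### 1.2 Our contributions

Our main result, Theorem 1, says that watch-list policies simulate all adaptive policies, with a factor $1+\varepsilon$ in cost and $O(\varepsilon^{-2}\log(1/\varepsilon))$ in latency. The bound does not depend on the graph, the tails of the distributions, or the range of task sizes. Theorem 2 shows that neither separate nor stage-by-stage replication has this property. For finitely supported distributions, Theorem 3 finds a good watch-list policy by convex optimization. Corollary 1 then gives a constant ratio on finite clusters with a bounded number of machine types.

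Section 2 defines the model and the policies. Section 3 gives the structural results and Section 4 the algorithm. Section 5 discusses implications and limitations. All proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 Notation

We write $x^+=\max(x,0)$, and $\log^*$ for the iterated logarithm. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $0<\varepsilon\le 1/2$. For integers $k\ge0$, called *levels*, let
$$h_k=4^{k+1},\qquad p_k=2^{-h_k}.$$
Thus $p_0=1/16$ and $p_{k+1}=p_k^4$. For a job with $n$ tasks, $k^*$ is the least $k\ge1$ with $p_k\le1/n$.

### 2.2 System Model

A job is a set $V$ of $n$ tasks with a strict partial order $\prec$. If $u\prec v$, then $u$ is an *ancestor* of $v$. There is a finite set $I$ of machine types, each in unlimited supply. Type $i$ costs $c_i>0$ per unit of running time.

A replica of $v$ on type $i$ has an execution time with known c.d.f. $F_{v,i}$ on $(0,\infty]$. All execution times are independent, and each task can finish on some type with positive probability. Task $v$ completes at the time $T_v$ when its first replica finishes. Its replicas may run only after its *ready time* $R_v=\max_{u\prec v}T_u$, where an empty maximum is $0$. Let $D_v=T_v-R_v$.

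The model of [2] has one type, one distribution and no precedence constraints.

### 2.3 Scheduling Policy

A *policy* may launch, pause, resume and kill replicas, taking finitely many actions in bounded time. Its decisions may depend on a random seed and on all completion times observed so far. Knowing which replica finished would add nothing, since this can be simulated from the seed.

Our own policies never pause. They run each task in *rounds*, where a round launches several replicas of one type with a common timeout. Fix a task and drop its index. For $X\sim F_i$, let
$$m_i(s)=\mathbb E\min(X,s),\qquad \Lambda_i(s)=-\log_2(1-F_i(s)),\qquad \gamma(x)=\inf_{i,\ 0<s\le x}\frac{c_im_i(s)}{F_i(s)}.$$
Here $\gamma(x)$ is the least cost per success with timeouts at most $x$.

**Definition 1 (Mode).** A *mode* is a pair $(b,\tau)$ such that $c_im_i(s)\le bF_i(s)$ for some type $i$ and some $0<s\le\tau$. We call $b$ the budget.

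**Definition 2 (Ladder).** Given a budget $b$, let $\beta_g=2^{20(g+1)}b$. For integers $0\le g<h$, a *step* from $g$ to $h$ of length $s>0$ is a pair $(i,s)$ with
$$c_is\le\beta_g,\qquad \beta_g\Lambda_i(s)\ge h\,c_is .$$
A *ladder* is a sequence of consecutive steps. Let $\theta(g,h)$ be the infimum of the total lengths of ladders from $g$ to $h$, and put $\theta(g,h)=0$ if $h\le g$. Write $\theta[j,k]=\theta(h_j,h_k)$.

A step is executed as a round of $\lceil\beta_g/(c_is)\rceil$ replicas with timeout $s$. This round costs at most $2\beta_g$ and fails with probability at most $2^{-h}$.

Truncating and concatenating ladders shows that $\theta$ is nonincreasing in $g$, is nondecreasing in $h$, and satisfies the triangle inequality. It is also nonincreasing in $b$. For a mode $(b,\tau)$, Lemma 3(a) in the appendix gives
$$\theta[k-1,k]\le\tau\qquad(k\ge1).\tag{1}$$

**Definition 3 (Watch-list policy).** A watch-list policy with parameters $\varepsilon$ and $\mu\ge1$ has a mode $(b_v,\tau_v)$ for each task, and weights $a_{vku}\ge0$ for $u\prec v$ and $1\le k\le k^*$, such that
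$$\sum_u a_{vku}\le\mu\,p_k^{-16}.$$
A task is *closed* at the end of the round in which it completes, and it then receives a *grade* $K_v$. Task $v$ starts when all its ancestors are closed. Its *alert level* is
$$J_v=\max\Big\{j\ge1:\ \sum_{k\ge j}\sum_u a_{vku}\mathbf 1\{K_u\ge k\}\ge1\Big\},\tag{2}$$
or $0$ if there is no such $j$. It runs the following phases until it is closed.

1. **Warm-up.** With $(i,s)$ as in Definition 1, a *batch* is a round of $\lceil\varepsilon/F_i(s)\rceil$ replicas with timeout $s$. Run $\lceil\varepsilon^{-1}\ln(1/\zeta)\rceil$ batches, where $\zeta$ is a sufficiently small absolute constant times $\varepsilon/\mu$.
2. **Escalation.** For $x=2\tau_v,4\tau_v,8\tau_v,\dots$, take the largest $k\le k^*+1$ with $\theta_v[J_v,k]<x$. Run a ladder from $h_{J_v}$ to $h_k$ of length less than $x$, with 40 times the stated number of replicas in each round. End this phase after a ladder with $k=k^*+1$.
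3. **Fallback.** Run batches indefinitely.

Let $\hat D_v$ be the sum of the timeouts of the rounds that were run. If its value is $x$, draw $U_v$ uniformly between $\mathbb P(\hat D_v>x\mid J_v)$ and $\mathbb P(\hat D_v\ge x\mid J_v)$. The grade $K_v$ is the largest $k\in\{1,\dots,k^*\}$ with $U_v\le p_k^{40}$, or $0$ if there is none.

The policy is *pure* if $\mu=1$ and all weights are $0$ or $1$.

In a pure policy, $v$ has a list $W_{v,k}$ of at most $p_k^{-16}$ ancestors for each level $k$. Its alert level is the largest $k$ for which some member of $W_{v,k}$ has grade at least $k$.

### 2.4 Performance Metrics

**Definition 4 (Latency and cost).** The latency of a nonempty set $A\subseteq V$ is $T_A=\max_{v\in A}T_v$, and the job latency is $T=T_V$. The cost $C_v$ is the total priced running time of the replicas of $v$, and $C=\sum_vC_v$.

We add a superscript $\pi$ when these quantities refer to a benchmark policy $\pi$.

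## 3 Watch-list policy analysis

### 3.1 Performance characterization

**Theorem 1 (Simulation by watch lists).** *In the model of Section 2, let $\pi$ be any policy with finite expected latency and cost. There is a pure watch-list policy such that*
$$\mathbb E C_v\le(1+\varepsilon)\,\mathbb E C_v^\pi\quad\text{for every }v\in V,$$
$$\mathbb E T_A\le O\big(\varepsilon^{-2}\log(1/\varepsilon)\big)\,\mathbb E T_A^\pi\quad\text{for every nonempty }A\subseteq V.$$

One policy serves all sets $A$. It therefore also approximates every nonnegative weighted sum of completion times.

The theorem follows from two lemmas. For a watch-list policy, define
$$M_A=\max_{\mathcal P}\sum_{u\in\mathcal P}\big(\tau_u+\theta_u[J_u,K_u]\big),$$
where $\mathcal P$ ranges over chains formed from tasks of $A$ and their ancestors.

**Lemma 1 (Latency and cost of a watch-list policy).** *The grades are independent, with $\mathbb P(K_v\ge k)=p_k^{40}$ for $1\le k\le k^*$. Moreover,*
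$$\mathbb EC_v\le(1+2\varepsilon)b_v,\qquad \mathbb ET_A\le O\big(\varepsilon^{-1}\log(\mu/\varepsilon)\big)\,\mathbb EM_A .$$
*These bounds hold even if latency is measured by closing times and each replica is charged until it finishes or times out.*

**Lemma 2 (Good lists exist).** *Let $\pi$ be as in Theorem 1. Let $(b_v,\tau_v)$ be modes with $b_v\ge\mathbb EC_v^\pi$ and $\tau_v\le3\,\mathbb ED_v^\pi/\varepsilon$. Then there are pure lists with $\mathbb EM_A=O(1/\varepsilon)\,\mathbb ET_A^\pi$ for every nonempty $A$.*

Lemma 2 is the main step. We put $u$ on a list of $v$ if $\pi$ leaves too little time between them to absorb a straggler at $u$. Each such $u$ makes the ready time of $v$ under $\pi$ hard to predict at a particular time scale. Bessel's inequality bounds the number of these ancestors at each scale. The number of scales can still be unbounded. However, ready times along a chain are mostly predictable at all but a few scales, so little is lost by truncating the lists.

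### 3.2 Separate and stage-by-stage replication

There are two natural ways to extend a rule for parallel tasks to a graph. Call a policy *separable* if the durations $D_v$ are independent, as happens when each task follows its own fixed rule once ready. Call it *staged* if no task is launched until all tasks of smaller depth have completed. A staged policy may be fully adaptive otherwise.

**Theorem 2 (Both extensions lose an unbounded factor).** *Take $m$ disjoint chains of $\log^*m$ tasks each, so that $n=m\log^*m$. Let there be one type of price $1$, with execution time $1$ or $\infty$ with equal probability. As $m\to\infty$:*

*(a) some policy has $\mathbb EC\le17n$ and $\mathbb ET=O(\log^*n)$;*

*(b) for each fixed $c$, every separable or staged policy with $\mathbb EC\le cn$ has $\mathbb ET=\Omega((\log^*n)^2)$.*

By Theorem 1, watch lists achieve latency $O(\log^*n)$ at cost $O(n)$ on this instance.

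## 4 Empirical execution time distributions

We now assume that prices are rational and that each distribution is a finite table of rational values and probabilities, possibly with mass at $\infty$. Distributions obtained from traces have this form. Logarithms, exponentials and uniform sampling count as unit-cost operations, and replica counts are written in binary.

### 4.1 Scheduling policy selection

We treat latency minimization under a budget and the weighted objective, the two kinds of problem posed in [2, Section 4.3], now over all policies.

**Theorem 3 (Computing a policy).** *For finitely supported distributions there are randomized algorithms with the following guarantees. Expectations include the algorithm's randomness.*

*(a) Let $\bar C$ be a budget for which $\mathrm{OPT}=\inf\{\mathbb ET^\pi:\mathbb EC^\pi\le\bar C\}$ is finite. In time polynomial in the input size and $1/\varepsilon$, one finds a watch-list policy with*
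$$\mathbb EC\le(1+\varepsilon)\bar C,\qquad \mathbb ET\le O\big(\varepsilon^{-3}\log(1/\varepsilon)\big)\,\mathrm{OPT}.$$

*(b) Given $\lambda>0$, in polynomial time one finds a watch-list policy that minimizes $\mathbb ET+\lambda\,\mathbb EC$ over all policies up to an absolute constant factor.*

The point is that the law of the grades does not depend on the lists. This makes the choice of lists a convex problem.

For part (a), put $C'=(1+\varepsilon)^2\bar C$. The candidate budgets of $v$ are the numbers $(1+\varepsilon)^l\min_x\gamma_v(x)\le C'$, for integers $l\ge0$. For each candidate $b$, let $\tau_{vb}$ be the least $\tau$ for which $(b,\tau)$ is a mode, and let $\theta_{vb}$ be the corresponding ladder function. Take variables $z_{vb},a_{vbku}\in[0,1]$ subject to
$$\sum_bz_{vb}=1,\qquad\sum_{v,b}b\,z_{vb}\le C',\qquad\sum_{u\prec v}a_{vbku}\le p_k^{-16}z_{vb}.\tag{3}$$
For a vector of grades, put $Y_{vbj}=\sum_{k\ge j}\sum_ua_{vbku}\mathbf 1\{K_u\ge k\}$ and
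$$\phi_v=\sum_b\Big(z_{vb}\tau_{vb}+\sum_{j=1}^{k^*}\big(\theta_{vb}[j-1,K_v]-\theta_{vb}[j,K_v]\big)(z_{vb}-Y_{vbj})^+\Big).$$
The function $\Psi(z,a)=\mathbb E\max_{\mathcal P}\sum_{v\in\mathcal P}\phi_v$, with the maximum over all chains, is convex.

**Algorithm 1.**

1. Approximately minimize $\Psi$ subject to (3), by sampling grades.
2. Let $b_v$ be the least budget with $\sum_{b\le b_v}z_{vb}\ge\varepsilon$.
3. Output the modes $(b_v,\tau_{vb_v})$ and weights $a_{vku}=(2/\varepsilon)\sum_ba_{vbku}$, with $\mu=2/\varepsilon$.

### 4.2 A finite cluster

**Corollary 1.** *Suppose there are only $P_i$ machines of type $i$, each running one replica at a time, and the distributions are finitely supported. For every precedence graph, a randomized polynomial-time algorithm finds a policy whose expected latency is $O(|I|)$ times the optimum over all policies for this cluster. On identical machines the ratio is an absolute constant.*

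Taking execution times in $\{1,\infty\}$ gives a constant ratio for scheduling under uncertainty [7–9] on arbitrary graphs, provided the number of machine types is bounded.

## 5 Concluding remarks

### 5.1 Main Implications

Up to the factors above, a scheduler does not need to track the critical path or the progress of unrelated tasks. It can fix budgets and lists before the job starts. In a pure policy, the expected number of entries that fire on the lists of any one task is at most $\sum_kp_k^{24}<1$. Theorem 2 shows that this small amount of coordination cannot be removed altogether.

### 5.2 Future Directions

Our constants are very large, so the results describe the structure and approximability of the problem and do not yet give a practical scheduler. We also rely on known distributions and independent replicas. For finite clusters, we do not know the best dependence on the number of machine types.

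## A Appendix

### A.1 Results on a Single Task

We use the standard hazard construction [14], which was applied to scheduling in [9]. Draw independent thresholds $Q_v$ with $\mathbb P(Q_v>h)=2^{-h}$. The *hazard* of $v$ is the sum of $\Lambda_{v,i}(s)$ over its replicas, where $i$ is a replica's type and $s$ is its running time so far. Let $v$ complete when its hazard first reaches $Q_v$. By memorylessness, this gives the correct law under every policy.

Let $\mathcal F_t$ be generated by the seed and the completions up to time $t$. For $t<0$ it contains only the seed. Let $\mathcal G_v$ be generated by the seed and all thresholds except $Q_v$.

The run with $Q_v=\infty$ is $\mathcal G_v$-measurable and agrees with the actual run before $T_v$. Since $T_v>R_v$, both $R_v$ and the history up to time $R_v$ are $\mathcal G_v$-measurable. Given $\mathcal G_v$, task $v$ follows a deterministic *plan* until it completes. If the plan has hazard $H(x)$ and spending rate $r(x)$ at time $R_v+x$, then
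$$\mathbb E[C_v\mid\mathcal G_v]=\int_0^\infty r(x)2^{-H(x)}\,dx.\tag{4}$$

**Lemma 3.** *Fix a task $v$, a budget $b$, and integers $0\le g<h$.*

*(a) If $4h\gamma(x)<\beta_g$, then $\theta(g,h)\le x$.*

*(b) Every policy satisfies $\mathbb P(D_v\le x)\le\mathbb EC_v/\gamma(x)$.*

*(c) If $\mathbb EC_v\le b$, then $\mathbb P(D_v<\theta[k-1,k])\le p_k^4/4$ for all $k\ge1$.*

*(d) If $\mathbb EC_v\le b$, then $\mathbb P\big(Q_v\ge h,\ D_v<\theta(g,h)/2\big)\le2^{-h-4g}$.*

*Proof.* (a) Choose $(i,s)$ with $s\le x$ and $4hc_im_i(s)\le\beta_gF_i(s)$. Let $s'$ be the smaller of $s$ and the least median of $F_i$. Then $m_i(s)\ge s'/2$ and $F_i(s')\ge F_i(s)/2$. Hence
$$hc_is'\le\beta_gF_i(s')\le\beta_g\min(1,\Lambda_i(s')),$$
so $(i,s')$ is a step from $g$ to $h$.

(b) This is the argument of [6]. Fix a plan and realize it with independent execution times $X_l$. Let $s_l\le x$ be the running time that replica $l$ would receive by time $x$ if it never finished. Then $s_l$ is independent of $X_l$. The replica runs for at least $\min(X_l,s_l)$, so its expected cost is at least $\gamma(x)\mathbb P(X_l\le s_l)$. If $D_v\le x$, then $X_l\le s_l$ for some $l$. Sum over $l$ and average over plans.

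(c) By (a) and (b), $\mathbb P(D_v\le x)\le4hb/\beta_g$ for every $x<\theta(g,h)$. For $g=h_{k-1}$ and $h=4g$, this is $16g\,2^{-20g-20}\le2^{-16g}/4=p_k^4/4$.

(d) Consider a plan of expected cost at most $M=2^{4g}b$, and let $x(h)=\inf\{x:H(x)\ge h\}$. We prove $\theta(g,h)\le2x(h)$ by induction on $h>g$. We may assume $x(h)<\infty$.

Consider the replicas with positive running time $s$ at time $x(h)$. A replica's *midpoint* is the first time at which it has run for $s/2$. Give it the class $e=\max(g,\lfloor H(\text{midpoint})\rfloor)$. Midpoints precede $x(h)$, so $g\le e<h$.

During the first half of a replica of class $e$ we have $H<e+1$. By (4), the sum of $c_is$ over class $e$ is at most $2^{e+2}M$. Some class $e$ contributes at least $h2^{-e-1}$ to $H(x(h))$. It therefore contains a replica with
$$c_is\le2^{e+2}M,\qquad 2^{2e+3}M\,\Lambda_i(s)\ge hc_is.$$
Since $2^{2e+3}M\le\beta_e$, this replica gives a step from $e$ to $h$. If $e=g$, its length is at most $x(h)$ and we are done. Otherwise its midpoint is at least $x(e)$, so $s\le2(x(h)-x(e))$. The bound for $e$ then completes the induction.

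For such a plan, $Q_v\ge h$ implies $D_v\ge x(h)\ge\theta(g,h)/2$. By Markov's inequality, the plan has expected cost above $M$ with probability at most $2^{-4g}$. That event is independent of $Q_v$. ∎

### A.2 Proofs of Watch-List Analysis

*Proof of Lemma 1.* Reveal the tasks in topological order. Given the earlier tasks, $U_v$ is uniform on $[0,1]$. This gives the law of the grades. By (2) and Markov's inequality,
$$\mathbb P(J_v\ge j)\le\mu\sum_{k\ge j}p_k^{24}\le2\mu p_j^{24}\qquad(j\ge1).\tag{5}$$

*Cost.* Put $f=F_i(s)$ and $N=\lceil\varepsilon/f\rceil$. A batch has expected cost at most $Nfb_v$. It succeeds with probability at least $Nf-\binom N2f^2\ge Nf/(1+\varepsilon)$. So all batches together have expected cost at most $(1+\varepsilon)b_v$.

A batch fails with probability at most $\exp(-\varepsilon)$, so escalation is reached with probability at most $\zeta$, whatever $J_v$ is. Suppose $J_v=j$. Within a ladder, a step starting at $g>h_j$ is reached with probability at most $2^{-40g}$ and costs at most $80\beta_g$. A ladder thus has expected cost $O(\beta_{h_j})=O(p_j^{-20}b_v)$.

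By (1), each ladder has target level at least $j+1$, so it fails with probability at most $1/2$. Also, (5) gives $\mathbb Ep_{J_v}^{-20}=O(\mu)$. Escalation therefore has expected cost $O(\zeta\mu b_v)\le\varepsilon b_v$.

*Latency.* For $1\le k\le k^*+1$, let $t_k$ be the scheduled end, measured from the start of $v$, of the first ladder whose parameter $x$ exceeds $\theta_v[J_v,k]$. Then $\mathbb P(\hat D_v>t_k\mid J_v)\le p_k^{40}$, and
$$t_k\le\lceil\varepsilon^{-1}\ln(1/\zeta)\rceil\tau_v+4\max(\tau_v,\theta_v[J_v,k]).$$
If $K_v<k^*$, then $U_v>p_{K_v+1}^{40}$, which forces $\hat D_v\le t_{K_v+1}$. If $K_v=k^*$, the same bound holds after adding the time $Z_v$ spent in fallback. By (1), in both cases
$$\hat D_v\le O\big(\varepsilon^{-1}\log(\mu/\varepsilon)\big)\,\tau_v+4\theta_v[J_v,K_v]+Z_v.$$
Fallback is reached with probability at most $1/n$, and then has expected length at most $2\tau_v/\varepsilon$. The sum of $\mathbb EZ_v$ over $A$ and its ancestors is thus at most $(2/\varepsilon)\mathbb EM_A$. Taking the longest chain proves the lemma. ∎

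#### Construction of the lists

Until the end of the proof of Lemma 2, the variables $R,T,D,Q$ and the filtration refer to $\pi$. The function $\theta_u$ uses the budget $b_u$. The letter $v$ may also denote a *dummy task* whose ancestors are a set $A$ and the ancestors of $A$, so that $R_v=T_A$.

For an integrable $Z\ge0$, define its lower tail average
$$d_j(Z)=\inf\{\mathbb E[\varphi Z]:\ 0\le\varphi\le p_j^{-2},\ \mathbb E\varphi=1\}.$$
This is the lower-tail form of conditional value-at-risk [15]. It is monotone, superadditive and at most $\mathbb EZ$. We also have
$$\mathbb P(Z<d_j(Z))\le p_j^2,\tag{6}$$
$$\mathbb P(Z<x)\le p_j^3\ \Longrightarrow\ d_j(Z)\ge(1-p_j)x.\tag{7}$$
If (6) failed, the normalized indicator of its event would contradict the definition of $d_j$. For (7), note that $\mathbb E[\varphi\mathbf 1\{Z<x\}]\le p_j$ for every admissible $\varphi$.

For $u\prec v$ and $0\le j<k$, put
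$$\sigma_{jk}(u,v)=\tfrac12\theta_u[j,k]+d_k(R_v-T_u).$$
Call $u$ *$k$-exposed at $v$* if, for some $j<k$,
$$d_j(R_v-R_u)<(1-2p_j)\,\sigma_{jk}(u,v).\tag{8}$$
Fix one such $j$. Then $\sigma_{jk}(u,v)>0$, and the *scale* of the exposure is the number $S\in2^{\mathbb Z}$ with $S/2<\sigma_{jk}(u,v)\le S$. Note that $S\ge\theta_u[k-1,k]/2$.

Let $W_{v,k}$ consist of the $p_k^{-16}$ tasks of largest scale among those $k$-exposed at $v$, or of all of them if there are fewer. Break ties arbitrarily. The remaining $k$-exposed tasks are *$k$-omitted at $v$*.

We measure the uncertainty of $R_v$ at scale $S$ by
$$\Gamma_v(S)=\frac1S\int_{\mathbb R}\mathbb E\operatorname{Var}\big(\mathbf 1\{R_v\le t\}\mid\mathcal F_{t-S}\big)\,dt.$$
The integrand is at most $\mathbb P(t-S<R_v\le t)$. It is also at most $\mathbb P(R_v>t)$, and it vanishes for $t<0$. Hence
$$\Gamma_v(S)\le\min(1,\ \mathbb ER_v/S).\tag{9}$$

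**Lemma 4 (One scale).** *At most $p_k^{-4}\Gamma_v(S)$ tasks are $k$-exposed at $v$ with scale $S$.*

*Proof.* Let $u$ be such a task, with its chosen $j$ and $\sigma=\sigma_{jk}(u,v)$. Put $B_u=\{Q_u\ge h_k\}$, which has probability $p_k$. By Lemma 3(d) and (6),
$$\mathbb P(B_u,\ R_v-R_u<\sigma)\le p_kp_j^4+p_k^2 .$$
By (7) and (8), $\mathbb P(R_v-R_u<(1-p_j)\sigma)>p_j^3$. So for every $x$ in the interval $I_u=[(1-p_j)\sigma,\sigma)$,
$$\mathbb E\big[(p_k-\mathbf 1_{B_u})\mathbf 1\{R_v\le R_u+x\}\big]\ge p_k(p_j^3-p_j^4-p_k)\ge p_k^2.\tag{10}$$
Here we used $p_k\le p_j^4$ and $p_j\le1/16$.

In $L^2(dt\otimes\mathbb P)$, define
$$\xi_u(t)=(p_k-\mathbf 1_{B_u})\mathbf 1\{t-R_u\in I_u\},\qquad Z(t)=\mathbf 1\{R_v\le t\}-\mathbb P(R_v\le t\mid\mathcal F_{t-S}).$$
Then $\|Z\|^2=S\Gamma_v(S)$ and $\|\xi_u\|^2\le p_kp_j\sigma$.

The functions $\xi_u$ are orthogonal. Indeed, for $u'\ne u$, the variable $\xi_u(t)\xi_{u'}(t)\mathbf 1\{R_{u'}\le R_u\}$ is $p_k-\mathbf 1_{B_u}$ times a $\mathcal G_u$-measurable variable, so it has mean zero. On $\{R_u<R_{u'}\}$, exchange the roles of $u$ and $u'$.

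If $t-R_u\in I_u$, then $t-S<R_u$. On this event the history up to $t-S$ is determined by $\mathcal G_u$. Thus $\xi_u(t)$ is orthogonal to $\mathbb P(R_v\le t\mid\mathcal F_{t-S})$. Substituting $t=R_u+x$ and using (10) gives $\langle\xi_u,Z\rangle\ge p_k^2p_j\sigma$. Therefore
$$\frac{\langle\xi_u,Z\rangle^2}{\|\xi_u\|^2}\ge p_k^3p_j\sigma\ge p_k^4S .$$
Bessel's inequality completes the proof. ∎

**Lemma 5 (Omitted tasks contribute little).** *Let $k\ge1$ and $u_1\prec v_1\preceq u_2\prec v_2\preceq\dots\preceq u_r\prec v_r$. Suppose that each $u_i$ is $k$-omitted at $v_i$, and that $\mathbb ER_{v_r}\le L$. Then*
$$\sum_{i=1}^r\theta_{u_i}[k-1,k]\le5p_kL .$$

*Proof.* Write $p=p_k\le2^{-16}$, and call $w_i=\theta_{u_i}[k-1,k]$ the *weight* of index $i$. We may discard indices of weight zero.

The list $W_{v_i,k}$ is full, and all its members have scale at least $w_i/2$. By Lemma 4 and (9), each scale accounts for at most $p^{-4}$ members. Applying Lemma 4 again gives
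$$\text{at least }p^{-12}\text{ scales }S\ge w_i/2\text{ satisfy }\Gamma_{v_i}(S)\ge p^4.\tag{11}$$

*Step 1: a clock along the chain.* Let $y_0=0$ and $y_i=w_1+\dots+w_i$. Lemma 3(c) gives $w_i\le2\mathbb ED_{u_i}$, so $y_r\le2L$. Define
$$\rho(y)=\begin{cases}\min(R_{u_i}+y-y_{i-1},\ T_{u_i}),&y_{i-1}<y\le y_i,\\ R_{v_r}+y-y_r,&y_r<y\le y_r+L.\end{cases}$$
These are stopping times, nondecreasing in $y$, and $\rho(y_i)\le R_{v_i}\le\rho(y)$ for $y>y_i$. The function $f(y)=\mathbb E\rho(y)$ is nondecreasing with values in $[0,2L]$.

We will use the following selection rule twice. Suppose each index in some set is given a length $\ell_i\ge w_i$. Then we can select disjoint intervals $(y_i,y_i+\ell_i]$ whose total length is at least half the weight of the set. To do so, select the least remaining index $i$, delete all remaining $i'$ with $y_{i'}<y_i+\ell_i$, and repeat. Each selection deletes weight at most $w_i+\ell_i\le2\ell_i$.

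Call $i$ *steep* if $f(y_i+\ell)-f(y_i)>\ell/p$ for some $\ell\ge w_i$ with $y_i+\ell\le y_r+L$. Disjoint intervals of this kind have total length at most $2pL$. By the selection rule, the steep indices have total weight at most $4pL$.

*Step 2: the clock is predictable at most scales.* Let $Y(t)$ be the Lebesgue measure of $\{y:\rho(y)\le t\}$. It is adapted and nondecreasing, with values in $[0,3L]$. Put
$$\alpha_S(t)=\frac{Y(t)-Y(t-S)}S,\qquad \mathcal V_S=\int_{\mathbb R}\mathbb E\operatorname{Var}\big(e^{-\alpha_S(t)}\mid\mathcal F_{t-S}\big)\,dt .$$
Let $G(S)=\int(1-e^{-2\alpha_S(t)})\,dt$. Since $\int\alpha_S\le3L$, we have $0\le G(S)\le6L$. The identity $2\alpha_{2S}(t)=\alpha_S(t)+\alpha_S(t-S)$ gives
$$\int\big(e^{-\alpha_S(t)}-e^{-\alpha_S(t-S)}\big)^2dt=2G(2S)-2G(S).$$
The expectation of the left side is at least $\mathcal V_S$, because $\alpha_S(t-S)$ is $\mathcal F_{t-S}$-measurable. The right side telescopes, so
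$$\sum_{S\in2^{\mathbb Z}}\mathcal V_S\le12L.\tag{12}$$

*Step 3: an uncertain ready time makes the clock unpredictable.* Fix $S$ and put $\omega_t(y)=\exp(-(y-Y(t-S))^+/S)$, which is $\mathcal F_{t-S}$-measurable. Since $\{y:\rho(y)\le t\}$ is an initial interval,
$$1-e^{-\alpha_S(t)}=\frac1S\int\omega_t(y)\mathbf 1\{\rho(y)\le t\}\,dy-\frac{Y(t-S)}S .$$
Consequently $\mathcal V_S=S^{-2}\iint\kappa(y,y')\,dy\,dy'$, where
$$\kappa(y,y')=\int\mathbb E\Big[\omega_t(y)\omega_t(y')\operatorname{Cov}\big(\mathbf 1\{\rho(y)\le t\},\mathbf 1\{\rho(y')\le t\}\mid\mathcal F_{t-S}\big)\Big]dt .$$
All these covariances are nonnegative, because the events are nested.

Put $\ell=p^5S/4$. Call $i$ *active at $S$* if it is not steep, $\Gamma_{v_i}(S)\ge p^4$, and $\ell\ge w_i$. Fix such an $i$ and write $R=R_{v_i}$. By (9) we have $\ell\le L$, so $R'=\rho(y_i+\ell)$ is defined. Since $i$ is not steep,
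$$\mathbb E(R'-R)\le\ell/p=p^4S/4.\tag{13}$$
For $y,y'\in(y_i,y_i+\ell]$, both $\rho(y)$ and $\rho(y')$ lie in $[R,R']$. With all probabilities conditioned on $\mathcal F_{t-S}$, the covariance above is therefore at least
$$\mathbb P(R'\le t)\,\mathbb P(R>t)\ \ge\ \operatorname{Var}(\mathbf 1\{R\le t\})-\mathbb P(R\le t<R').\tag{14}$$

Let $\mathcal A_t=\{Y(t-S)\ge y_i-S\}\in\mathcal F_{t-S}$. On this event $\omega_t(y)\omega_t(y')\ge e^{-4}$. If $y_i\le S$, then $\mathcal A_t$ always holds. Otherwise its failure implies $\rho(y_i-S)>t-S$, and
$$\int\mathbb P(\mathcal A_t^c,\ R\le t)\,dt\le\mathbb E\big(S-\rho(y_i)+\rho(y_i-S)\big)^+\le p^4S/4.\tag{15}$$
For the last inequality, note that $\rho$ has slope $1$ on every block $(y_{l-1},y_l]$ with $D_{u_l}\ge w_l$. The positive part is thus at most the length of $(y_i-S,y_i]$ covered by other blocks. Lemma 3(c) bounds the expectation of that length by $p^4S/4$.

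Restrict the expectation defining $\kappa$ to $\mathcal A_t$. The conditional variance in (14) is at most the conditional probability of $R\le t$. So (13)–(15) give
$$\kappa(y,y')\ge e^{-4}\big(S\Gamma_{v_i}(S)-p^4S/2\big)\ge e^{-4}p^4S/2 .$$
Let $w(S)$ be the total weight of the indices active at $S$. The selection rule gives at least $w(S)/(2\ell)$ disjoint intervals of length $\ell$ on which this bound holds. Hence
$$\mathcal V_S\ge\frac1{S^2}\cdot\frac{w(S)}{2\ell}\cdot\ell^2\cdot\frac{p^4S}{2e^4}\ge2^{-10}p^9w(S).$$

*Step 4: counting.* Together with (12), this gives $\sum_Sw(S)\le2^{14}p^{-9}L$. At most $5h_k+3$ of the scales in (11) have $p^5S/4<w_i$. So each non-steep index is active at $p^{-12}/2$ or more scales. The non-steep indices therefore have total weight at most $2^{15}p^3L\le pL$. Adding the steep indices proves the lemma. ∎

*Proof of Lemma 2.* Use the lists $W_{v,k}$ constructed above. They do not depend on $A$. Fix $A$, add its dummy task $z$, and put $L=\mathbb ER_z=\mathbb ET_A^\pi$. Define $J_z$ by (2), using the lists of $z$.

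Fix any values of the grades and any chain $u_0\prec\dots\prec u_N=z$. We abbreviate the subscript $u_l$ by $l$, and put $J'_l=\max(J_l,J_z)$. We will prove the deterministic inequality
$$\sum_{l<N}\theta_l[J'_l,K_l]\le3L.\tag{16}$$

For $l<N$ and $J'_l<k\le K_l$, let $\nu(l,k)$ be the first index $\nu>l$ with $J'_\nu<k$. It exists because $J'_N=J_z\le J'_l$. Call $(l,k)$ *lost* if $u_l$ is $k$-exposed at $u_{\nu(l,k)}$. In that case $u_l$ is $k$-omitted there, since membership in the list would force $J_{\nu(l,k)}\ge k$.

If $(l,k)$ and $(l',k)$ are lost and $l<l'$, then $J'_{l'}<k$, so $\nu(l,k)\le l'$. Lemma 5 thus applies to the lost pairs of each level, and
$$\sum_{(l,k)\text{ lost}}\theta_l[k-1,k]\le5L\sum_{k\ge1}p_k\le L/2.\tag{17}$$

Let $k_l$ be the largest $k\in(J'_l,K_l]$ for which $(l,k)$ is not lost, or $J'_l$ if there is none. Put $t_l=\theta_l[J'_l,k_l]/2$. The triangle inequality gives
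$$\theta_l[J'_l,K_l]\le2t_l+\sum_{k:\,(l,k)\text{ lost}}\theta_l[k-1,k].\tag{18}$$
Let $\Pi_j=\prod_{i\ge j}(1-2p_i)$, so that $\Pi_j\ge4/5$.

**Claim.** If $l\le r$, $J'_r\le j$, and $J'_i\ge j$ for $l\le i<r$, then
$$d_j(R_r-R_l)\ge\Pi_j\sum_{l\le i<r}t_i .$$

We use induction on $r-l$, for all $j$ at once. The case $l=r$ is trivial. If $k_l=J'_l$, then $t_l=0$, and the claim for $(l+1,r,j)$ suffices.

Otherwise put $k=k_l>j$ and $\nu=\nu(l,k)$. Since $J'_r<k$, we have $\nu\le r$. The induction hypothesis applies to $(l+1,\nu,k)$ and to $(\nu,r,j)$. Because $(l,k)$ is not lost, (8) fails for $u_l$ and $u_\nu$. Using also $j\le J'_l$ and $T_l\le R_{l+1}$, we obtain
$$\begin{aligned}d_j(R_\nu-R_l)&\ge(1-2p_j)\big(\tfrac12\theta_l[j,k]+d_k(R_\nu-T_l)\big)\\&\ge(1-2p_j)\Big(t_l+\Pi_k\sum_{l<i<\nu}t_i\Big)\ \ge\ \Pi_j\sum_{l\le i<\nu}t_i .\end{aligned}$$
Adding the bound for $(\nu,r,j)$ by superadditivity proves the claim.

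The claim for $(0,N,J_z)$ gives $\sum_lt_l\le5L/4$. With (17) and (18), this proves (16).

By (1), $\theta_l[J_l,K_l]\le\theta_l[J'_l,K_l]+J_z\tau_l$. The tasks of a chain run in sequence under $\pi$, so $\sum_{l<N}\tau_l\le3L/\varepsilon$. Therefore
$$M_A\le3L+3(1+J_z)L/\varepsilon .$$
Finally, (5) gives $\mathbb EJ_z\le1$. ∎

*Proof of Theorem 1.* Put $b_v=(1+\varepsilon)\mathbb EC_v^\pi$ and $\tau_v=3\mathbb ED_v^\pi/\varepsilon$. By Markov's inequality and Lemma 3(b),
$$\gamma_v(\tau_v)\le\frac{\mathbb EC_v^\pi}{1-\varepsilon/3}<b_v .$$
So $(b_v,\tau_v)$ is a mode. Lemmas 1 and 2 give the latency bound and the cost factor $(1+2\varepsilon)(1+\varepsilon)\le1+4\varepsilon$. Replace $\varepsilon$ by $\varepsilon/4$. ∎

*Proof of Theorem 2.* Write $d=\log^*m$.

(a) Let $r_0=8$ and $r_{l+1}=2^{r_l/2}$. Each chain keeps a counter, initially $0$. With counter $l$, it runs $r_l$ replicas of its current task for one time unit. A failure raises the counter by one. A success lowers it by one, unless it is $0$.

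Let $N_l\le2d$ be the expected number of rounds that one chain runs with counter $l$. A round at $l+1$ follows a failure at $l$ or a success at $l+2$. Successes at $l+2$ are no more numerous than failures at $l+1$. Thus
$$N_{l+1}\le2^{-r_l}N_l+2^{-r_{l+1}}N_{l+1},$$
and so $N_{l+1}\le4d\,2^{-r_l}$. The expected cost per chain is at most $16d+4d\sum_l2^{-r_l/2}\le17d$.

Some chain reaches counter $l+1$ with probability at most $4n2^{-r_l}$. The largest counter therefore has expectation $O(\log^*n)$. A chain needs at most $2d$ rounds plus its largest counter, which proves (a).

(b) Put $b=2c$, and call $v$ *frugal* if $\mathbb EC_v\le b$. At least half the tasks are frugal. Every step from $g$ to $h$ has length at least $1$ and satisfies $h\le\beta_g$. So for $h=\lfloor\sqrt{\log_2m}\rfloor$ we have $x:=\theta(1,h)/2=\Omega(d)$. For frugal $v$, Lemma 3(d) gives
$$\mathbb P(Q_v\ge h,\ D_v<x)\le2^{-h}/16.\tag{19}$$

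Suppose the policy is separable. At least $m/3$ chains contain $d/4$ or more frugal tasks. By (19), each such chain independently takes time at least $xd/4$ with probability at least $2^{-(h+1)d}=m^{-o(1)}$. With probability tending to $1$, one of them does.

Suppose the policy is staged. Regard it as a policy for the order in which each task precedes all deeper tasks, and define $D_v$ by this order. Then (19) still holds. At least $d/3$ stages contain $m'\ge m/4$ frugal tasks. For such a stage, let $Z$ be $2^h/m'$ times the number of its frugal tasks with $Q_v\ge h$. Then $\mathbb EZ=1$ and $\operatorname{Var}Z=o(1)$.

Let $G$ be the event that the stage lasts less than $x$. By (19), $\mathbb E[Z\mathbf 1_G]\le1/16$, so $\mathbb P(G)\le1/16+o(1)$. Summing over these stages gives $\mathbb ET=\Omega(xd)$. ∎

### A.3 Proofs of the Algorithmic Results

*Proof of Theorem 3.* (a) *Value of the relaxation.* Take a feasible $\pi$ with $\mathbb ET^\pi\le2\,\mathrm{OPT}$. Round each $(1+\varepsilon)\mathbb EC_v^\pi$ up to a candidate budget $b$. These budgets sum to at most $C'$. As in the proof of Theorem 1, they satisfy $\tau_{vb}\le3\mathbb ED_v^\pi/\varepsilon$.

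With the lists of Lemma 2, they define a $0$–$1$ point of (3). At this point, for the chosen $b$, we have $(z_{vb}-Y_{vbj})^+=\mathbf 1\{J_v<j\}$. The sum over $j$ telescopes, giving $\phi_v=\tau_{vb}+\theta_{vb}[J_v,K_v]$. Thus the minimum $\Psi^*$ of $\Psi$ over feasible points with integral $z$ is $O(\mathrm{OPT}/\varepsilon)$.

*Computation.* There are polynomially many candidate budgets. A timeout in Definition 1 or 2 can be lowered to the largest support point not exceeding it. So $\tau_{vb}$ is found by enumeration, and $\theta_{vb}$ by shortest paths on $h_{k^*+1}+1=O(\log(2n))$ states.

Let $L_0$ be the least $x$ for which candidate modes can be chosen with all $\tau\le x$ and total budget at most $C'$. By (1),
$$L_0\le\Psi^*\le n(k^*+1)L_0 .$$
Delete the modes with $\tau>n(k^*+1)L_0$. This does not change $\Psi^*$. One sample of the grades and a longest-path computation now give an unbiased subgradient of $\Psi$, of norm at most a polynomial times $L_0$.

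On a compact convex set of diameter $\Delta$, with unbiased subgradients of norm at most $G$, the projected stochastic subgradient method with $N$ steps returns a feasible point of expected error $O(\Delta G/\sqrt N)$ [16]. Here $\Delta$ is polynomial, and each projection is a convex quadratic program. So in polynomial time we obtain a feasible point whose expected value of $\Psi$ is at most $\Psi^*+L_0\le2\Psi^*$.

*Rounding.* More than $1-\varepsilon$ of the mass $z_{v\cdot}$ lies on budgets at least $b_v$. Hence $\sum_vb_v\le C'/(1-\varepsilon)$. The output weights satisfy Definition 3 with $\mu=2/\varepsilon$.

Fix the grades and write $J=J_v$. By (2), $\sum_bY_{vb,J+1}<\varepsilon/2$, where $Y_{vb,k^*+1}=0$. In $\phi_v$, keep only the terms with $b\le b_v$ and $j>J$. Since $Y_{vbj}$ is nonincreasing in $j$, and $\tau_{vb}$ and $\theta_{vb}$ are nonincreasing in $b$,
$$\phi_v\ge\sum_{b\le b_v}\Big(z_{vb}\tau_{vb}+\theta_{vb}[J,K_v](z_{vb}-Y_{vb,J+1})^+\Big)\ge\frac\varepsilon2\big(\tau_{vb_v}+\theta_{vb_v}[J,K_v]\big).$$
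Thus $\mathbb EM_V=O(\mathrm{OPT}/\varepsilon^2)$. Lemma 1 gives the stated latency, and cost $(1+O(\varepsilon))\bar C$. Rescaling $\varepsilon$ proves (a).

(b) Scale the prices so that $\lambda=1$, and take $\varepsilon=1/2$. Remove $C'$ from the candidate list and from (3), and minimize $\Psi+\sum_{v,b}bz_{vb}$. As in (a), the optimum over integral $z$ is $O(\inf_\pi(\mathbb ET^\pi+\mathbb EC^\pi))$.

This optimum lies between $L_0=\max_v\min_b(b+\tau_{vb})$ and $n(k^*+1)L_0$. So we may keep only the polynomially many modes with $b+\tau_{vb}\le n(k^*+1)L_0$. The same optimization and rounding lose only constant factors in each term. ∎

*Proof of Corollary 1.* Set $c_i=1/P_i$, and let $T^*$ be the optimal expected latency on the cluster. Every policy for the cluster is a policy of Section 2 with $C\le|I|\,T$. Theorem 3(b) therefore gives a watch-list policy with $\mathbb ET+\mathbb EC=O(|I|)\,T^*$. By Lemma 1, this bound holds with closing times, and with each replica charged until it finishes or times out.

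Run this policy on the cluster by list scheduling [17, 18]. Release the first round of a task when its ancestors are closed. When all replicas of a round have finished or timed out, close the task if one succeeded, and otherwise release its next round. Start a released replica whenever a machine of its type is free. Grades depend on the timeouts and not on waiting times, so the collection of rounds has the same law as before.

Starting from the last replica to end, trace back the replicas whose endings caused each release. At every moment, one replica on this path is running or waiting. The running periods total at most the last closing time $T$ of the unconstrained execution. While a replica of type $i$ waits, all $P_i$ machines of that type are busy, so cost accrues at rate at least $1$. The waiting periods therefore total at most $C$, and the latency on the cluster is at most $T+C$. ∎
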